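# A short proof of the secret-key lower bound for wiretap channels with transmitter side information

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender and a receiver wish to agree on a secret key over a discrete memoryless wiretap channel, without public discussion. The channel depends on an i.i.d. state that only the sender knows, non-causally. We give a short proof of Khisti's lower bound on the secret-key capacity of this model. The sender draws several candidate sequences and uses the one that comes first in a fixed public order. The receiver takes the first sequence that is plausible given its observation. One identity for this rule gives both the error bound and the estimate needed to hash the sequence into a key. No covering, packing or soft-covering lemma is used. For finite alphabets, the proof includes the case of equality in the constraint on the auxiliary variable, and it gives exponentially small error and leakage at every rate below the bound. We also apply it to the Gaussian model, under the normalized secrecy criterion.

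## 1. Introduction

Noise in a communication channel can supply two terminals with a key that an eavesdropper does not know. Wyner [1] showed this for the wiretap channel. Maurer [2] and Ahlswede and Csiszár [3] developed the corresponding theory for correlated sources with public discussion. Khisti [4] considered a wiretap channel whose state $S$ is known in advance to the sender, as in the model of Gel'fand and Pinsker [5]. Write $Y$ and $Z$ for the outputs of the receiver and the eavesdropper. His main coding theorem [4, Theorem 1] states that the key rate $I(U;Y)-I(U;Z)$ is achievable without public discussion, for every auxiliary variable $U$ with $I(U;Y)\ge I(U;S)$.

This paper gives a new proof of that theorem. The sender privately draws $B$ candidates, each with the correct distribution given the state, and selects one of them. Any such selection increases the probability of an outcome by a factor of at most $B$. This is all that the secrecy analysis needs to know about the encoder, so we never approximate the distribution of the state or of the eavesdropper's output. Reliability follows from the fact that each element of a randomly ordered set is equally likely to be first. The other tools are the union bound, the inequality $\ln t\le t-1$, and concentration of i.i.d. sums. We do not treat the upper bounds or the public-discussion results of [4].

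The original argument, given in more detail by Khisti, Diggavi and Wornell [6], uses the covering lemma, the conditional typicality lemma, the packing lemma twice, Fano's inequality and a four-term equivocation estimate. The proof in [6] assumes that $I(U;Y)>I(U;S)$. Bunin et al. [7] obtain a more general key and message region, which we do not recover, from a likelihood encoder and two strong soft-covering lemmas. Two general methods also shorten proofs of this kind. The random binning method of Yassaee, Aref and Gohari [8], applied here, requires a Slepian–Wolf estimate, two uniformity estimates, and a total variation comparison of two protocols. The Poisson matching lemma of Li and Anantharam [9] merges covering and packing, but their wiretap theorem uses a generalized form of that lemma together with a soft-covering bound.

The ingredients of our proof have earlier sources. Agreement on the first element of a shared random order is Broder's MinHash [10]; see also [11]. The closest coding argument is [9], which uses a weighted form of that idea. Selecting among independent samples by a shared random score is used to watermark language models [12], [13], and it is well known that such a selection costs at most $\ln B$ in divergence; see [14]. The hashing step is a form of privacy amplification [15], and the accounting by conditional entropies follows [8]. The equality case uses Shannon strategies [16] and the common part of Gács and Körner [17]. Our contribution is to combine the selection rule with hashing so that one identity replaces the covering, packing and soft-covering steps. Everything we need from these ideas is proved below.

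## 2. Problem Setup

The channel has input $X$, state $S$ and transition law $W(y,z|x,s)$. The receiver observes $Y$ and the eavesdropper observes $Z$. The channel is memoryless, and the states are i.i.d. with law $p(s)$. We discard states of probability zero. Alphabets are finite except in Sections 3.2 and 5. Bold letters denote sequences of length $n$, and logarithms are natural.

In a code of length $n$, the sender sees $\mathbf S$ and uses private randomness to produce an input $\mathbf X$ and a key $K$. The receiver computes $\hat K$ from $\mathbf Y$. There is no other communication or shared randomness, and the eavesdropper knows the code. As in [4], a rate $R$ is *achievable* if there is a sequence of codes with

$$
\Pr(K\ne\hat K)\to0,\qquad \tfrac1nH(K)\ge R-o(1),\qquad \tfrac1nI(K;\mathbf Z)\to0. \tag{1}
$$

An *auxiliary variable* $U$ is specified by a joint law

$$
p(s,u,x,y,z)=p(s)\,p(u,x|s)\,W(y,z|x,s). \tag{2}
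$$

This is the Markov condition $U\to(X,S)\to(Y,Z)$. We also write $p$ for the $n$-fold product of (2), and for its marginals and conditionals.

For a finite channel there is no loss in taking $U$ finite. Indeed, $p(x,s)$, $H(S|U)$, $H(Y|U)$ and $H(Z|U)$ are averages over $u$ of finitely many bounded functions of $p(\cdot,\cdot|u)$. By Carathéodory's theorem, a finite mixture gives the same values.

## 3. Main Results

### 3.1 No Public Discussion

**Theorem 1.** *For a channel with finite alphabets, the secret-key rate*

$$
R^-=\max\,\bigl[I(U;Y)-I(U;Z)\bigr]
$$

*is achievable, where the maximum is over all laws (2) with*

$$
I(U;Y)\ge I(U;S). \tag{3}
$$

*Moreover, for each $0<R<R^-$ there are codes with $N=\lceil e^{nR}\rceil$ key values for which $\Pr(K\ne\hat K)$ and $\ln N-H(K|\mathbf Z)$ tend to zero exponentially in $n$.*

The first assertion is Theorem 1 of [4]. To see where the rate comes from, note that the receiver has about $e^{nH(U|Y)}$ plausible sequences. If the number $B$ of candidates is much larger than this, the earliest candidate will usually precede the receiver's other plausible sequences. The candidates rarely repeat if $B$ is much smaller than $e^{nH(U|S)}$. These two requirements lead to (3). The selection costs $\ln B\approx nH(U|Y)$ of the eavesdropper's uncertainty $nH(U|Z)$, which leaves $n[I(U;Y)-I(U;Z)]$.

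The next proposition makes this precise at any block length.

**Proposition 1.** *Fix a law (2) on finite alphabets, positive integers $n,B,L,N$, and $0<\varepsilon<1$. Let $\mathcal G$ be the set of tuples $\omega=(\mathbf s,\mathbf u,\mathbf x,\mathbf y,\mathbf z)$ with $p(\omega)>0$ and*

$$
(B-1)\,p(\mathbf u|\mathbf s)\le\varepsilon,\qquad
L\,p(\mathbf u|\mathbf y)\ge1,\qquad
NB\,p(\mathbf u|\mathbf z)\le\varepsilon. \tag{4}
$$

*Put $\eta=1-p(\mathcal G)+\varepsilon+(L-1)/B$. There is a code of length $n$ with $N$ key values such that*

$$
\Pr(K\ne\hat K)\le\eta,\qquad H(K|\mathbf Z)\ge(1-\eta)\ln N-\varepsilon. \tag{5}
$$

Equality in (3) cannot always be reached by continuity from strict inequality. For example, if $Y=S$, then every $U$ gives equality. Section 4.2.2 reduces the equality case to Proposition 1 as well.

### 3.2 Gaussian Case

The theorem is applied in [4] to the channel

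$$
Y=X+S+G_r,\qquad Z=X+S+G_e,
$$

where $S$, $G_r$ and $G_e$ are independent centered Gaussian variables of variances $Q$, $1$ and $1+\Delta$. Our proof also applies to this channel, with the power constraint $\|\mathbf X\|^2\le nP$.

**Proposition 2.** *Let $P\ge1$, $Q>0$, $\Delta\ge0$ and $0\le\rho<1$, and put $V=P+Q+2\rho\sqrt{PQ}$. If*

$$
P(1-\rho^2)\ge\frac{V}{1+V}, \tag{6}
$$

*then the rate*

$$
\frac12\ln\Bigl(1+\frac{\Delta V}{1+\Delta+V}\Bigr) \tag{7}
$$

*is achievable in the sense of (1).*

Condition (6) is exactly (3) for a jointly Gaussian input and $U=X+S$. Proposition 2 of [4] is printed with $P+Q$ in place of $V$ in this condition. That admits slightly larger values of $\rho$, for which we make no claim.

## 4. Without Public Discussion

### 4.1 Proof of Proposition 1

#### 4.1.1 Codebook Generation

- Choose a uniformly random linear order on $\mathcal U^n$.
- Independently, choose a uniformly random map $g:\mathcal U^n\to\{1,\dots,N\}$.

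Both will be fixed below and are known to all three terminals.

#### 4.1.2 Encoding

- Given $\mathbf S=\mathbf s$, the sender draws $B$ independent candidates $(\mathbf U_i,\mathbf X_i)$ from $p(\mathbf u,\mathbf x|\mathbf s)$.
- It selects the candidate whose $\mathbf U_i$ comes first in the order, breaking ties by index. Call this candidate $(\mathbf U,\mathbf X)$. The sender transmits $\mathbf X$.

#### 4.1.3 Secret-key Generation

- The receiver forms the list $\mathcal L(\mathbf Y)=\{\mathbf u:L\,p(\mathbf u|\mathbf Y)\ge1\}$, which has at most $L$ members. It lets $\hat{\mathbf U}$ be the first member, or a fixed sequence if the list is empty.
- The keys are $K=g(\mathbf U)$ and $\hat K=g(\hat{\mathbf U})$.

#### 4.1.4 Error Analysis

Let $\Omega=(\mathbf S,\mathbf U,\mathbf X,\mathbf Y,\mathbf Z)$. Let $E$ be the event that $\Omega\in\mathcal G$, that $\mathbf U$ occurs only once among $\mathbf U_1,\dots,\mathbf U_B$, and that $\hat{\mathbf U}=\mathbf U$. For every fixed order and every $\omega\in\mathcal G$,

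$$
\Pr(E,\ \Omega=\omega)=B\,p(\omega)\,w(\omega), \tag{8}
$$

where $w(\omega)\in[0,1]$ is the probability that $\mathbf u$ strictly precedes $B-1$ independent draws from $p(\cdot|\mathbf s)$, as well as all other members of $\mathcal L(\mathbf y)$.

Indeed, there are $B$ choices for the selected index. For each choice, the state, the selected candidate and the channel contribute $p(\mathbf s)p(\mathbf u,\mathbf x|\mathbf s)W^n(\mathbf y,\mathbf z|\mathbf x,\mathbf s)=p(\omega)$. The conditions on the other candidates and on the list contribute $w(\omega)$.

Now fix $\omega\in\mathcal G$ and average $w(\omega)$ over the order. By the first condition in (4) and the union bound, all $B-1$ draws differ from $\mathbf u$ with probability at least $1-\varepsilon$. The draws and the list together form a set of at most $B+L-1$ sequences. This set contains $\mathbf u$, by the second condition in (4). It is independent of the order, so each of its members is equally likely to be first. Hence

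$$
\mathbb E_{\rm order}\,w(\omega)\ge\frac{1-\varepsilon}{B+L-1}.
$$

Summing (8) over $\mathcal G$, we find an order for which

$$
\pi:=\Pr(E)\ge p(\mathcal G)\,(1-\varepsilon)\,\frac{B}{B+L-1}\ge1-\eta. \tag{9}
$$

Fix this order. The keys agree on $E$, so the error bound in (5) holds for every $g$.

#### 4.1.5 Secrecy Analysis

We may assume $\eta<1$, since otherwise (5) is trivial. Then $\pi>0$. Let $q$ be the law of $(\mathbf U,\mathbf Z)$ given $E$. It does not depend on $g$.

Since $w\le1$, identity (8) gives $\pi q(\mathbf u,\mathbf z)\le Bp(\mathbf u,\mathbf z)$. Also, $q(\mathbf u,\mathbf z)=0$ unless the third condition in (4) holds. Therefore

$$
N\,q(\mathbf u,\mathbf z)\le\frac{\varepsilon}{\pi}\,p(\mathbf z). \tag{10}
$$

For $(\mathbf u,\mathbf z)$ in the support of $q$, the conditional probability of the key value $g(\mathbf u)$ is

$$
m(\mathbf u,\mathbf z)=\sum_{\mathbf u':\,g(\mathbf u')=g(\mathbf u)}q(\mathbf u'|\mathbf z).
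$$

Each $\mathbf u'\ne\mathbf u$ enters this sum with probability $1/N$, so $\mathbb E_g[Nm(\mathbf u,\mathbf z)-1]\le Nq(\mathbf u|\mathbf z)$. Write $H_q$ for entropy under $q$. Using $\ln t\le t-1$ and then (10), with sums over the support of $q$, we get

$$
\begin{aligned}
\mathbb E_g\bigl[\ln N-H_q(K|\mathbf Z)\bigr]
&=\sum q(\mathbf u,\mathbf z)\,\mathbb E_g\ln\bigl(Nm(\mathbf u,\mathbf z)\bigr)\\
&\le\sum N\,q(\mathbf u,\mathbf z)\,q(\mathbf u|\mathbf z)\\
&\le\frac\varepsilon\pi\sum p(\mathbf z)\,q(\mathbf u|\mathbf z)\ \le\ \frac\varepsilon\pi .
\end{aligned}
$$

Fix a map $g$ that does at least as well as this average. Since conditioning does not increase entropy,

$$
H(K|\mathbf Z)\ge H(K|\mathbf Z,1_E)\ge\pi H_q(K|\mathbf Z)\ge\pi\ln N-\varepsilon.
$$

Together with (9), this proves (5). ∎

### 4.2 Proof of Theorem 1

It suffices to prove the second assertion. It implies (1), because $H(K)\ge H(K|\mathbf Z)$ and $I(K;\mathbf Z)\le\ln N-H(K|\mathbf Z)$. The rate $R^-$ itself is then reached by letting $R$ increase to it slowly with $n$. If $R^-=0$, a constant key suffices.

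Fix a law satisfying (3) and a rate $R$ with

$$
0<R<I(U;Y)-I(U;Z)=H(U|Z)-H(U|Y).
$$

Write $h=H(U|Y)$. Then (3) reads $h\le H(U|S)$.

#### 4.2.1 Choice of Parameters

*Suppose that $h<H(U|S)$.* Define $\delta>0$ by $5\delta=\min\{H(U|S)-h,\ H(U|Z)-h-R\}$, and take

$$
L=\lceil e^{n(h+\delta)}\rceil,\qquad B=\lceil e^{n(h+2\delta)}\rceil,\qquad N=\lceil e^{nR}\rceil,\qquad\varepsilon=e^{-n\delta}.
$$

Under $p$, each of $-\ln p(\mathbf u|\mathbf s)$, $-\ln p(\mathbf u|\mathbf y)$ and $-\ln p(\mathbf u|\mathbf z)$ is a sum of $n$ bounded i.i.d. terms. By Hoeffding's inequality, all three lie within $n\delta$ of their means, except with exponentially small probability. When they do,

$$
(B-1)\,p(\mathbf u|\mathbf s)\le e^{-2n\delta},\qquad L\,p(\mathbf u|\mathbf y)\ge1,\qquad NB\,p(\mathbf u|\mathbf z)\le4e^{-2n\delta},
$$

so (4) holds for large $n$. Also $(L-1)/B\le e^{-n\delta}$. Thus $\eta$ and $\eta\ln N+\varepsilon$ are exponentially small, and (5) gives the required codes.

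*Suppose that $h=0$.* Take $B=L=1$ and $5\delta=H(U|Z)-R$, with $N$ and $\varepsilon$ as above. The first two conditions in (4) hold with probability one. The third is handled as before, and the same conclusion follows.

#### 4.2.2 Equality in the Constraint

Now let $I(U;Y)=I(U;S)$. We replace $U$ by a variable that falls under one of the two cases above. For a map $t:\mathcal S\to\mathcal X$, let

$$
p_t(y)=\sum_s p(s)\,W(y|t(s),s)
$$

be the law of the receiver's output when the input is $t(S)$.

*Case 1: some $p_t$ differs from the law of $Y$.* Let $A$ be an independent Bernoulli variable of mean $\lambda\in(0,1)$. Put $(U',X')=(U,X)$ if $A=0$, and $(U',X')=(*,t(S))$ if $A=1$, where $*$ is a new symbol. Let $Y',Z'$ be the resulting outputs. Since $A$ is a function of $U'$, the chain rule gives

$$
\begin{aligned}
I(U';S)&=(1-\lambda)I(U;S),\\
I(U';Y')&=(1-\lambda)I(U;Y)+I(A;Y'),\\
I(U';Z')&\le(1-\lambda)I(U;Z)+H(A).
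\end{aligned}
$$

The choice of $t$ makes $I(A;Y')$ positive, so $U'$ satisfies (3) strictly. For small $\lambda$ we still have $R<I(U';Y')-I(U';Z')$, and the first case of Section 4.2.1 applies.

*Case 2: every $p_t$ equals the law of $Y$.* Comparing two maps that differ at a single state shows that $W(y|x,s)$ does not depend on $x$. Hence $I(U;Y|S)=0$, and so $I(U;S|Y)=I(U;S)-I(U;Y)=0$. These two conditional independences give, with probability one,

$$
p_{U|S}(\cdot|S)=p_{U|S,Y}(\cdot|S,Y)=p_{U|Y}(\cdot|Y).
$$

Let $U'$ be this random probability vector. It is a function of $S$, so it is a finite auxiliary variable. It is also a function of $Y$, so $H(U'|Y)=0$. The law of $U$ given $S$ depends only on $U'$, whence

$$
I(U;Y)=I(U;S)=I(U;U')\le I(U;Z)+H(U'|Z).
$$

Thus $R<H(U'|Z)-H(U'|Y)$, and the case $h=0$ applies to $U'$. ∎

## 5. Gaussian Case

### 5.1 Proof of Proposition 2

First let $U$ be finite and let $S,X,Y,Z$ be real. The proof of Proposition 1 remains valid with integrals over the real coordinates. Identity (8) now says that the law of $\Omega$, restricted to $E$, has density $Bw$ with respect to $p$ on $\mathcal G$. Inequality (10) holds between measures in $\mathbf z$, for each $\mathbf u$.

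To meet the power constraint, add the condition $\|\mathbf x\|^2\le nP$ to the definition of $\mathcal G$. If the selected candidate violates it, the sender transmits zero instead, while $\Omega$ still records the selected candidate. This happens only outside $E$, so (8) and its consequences are unchanged.

Suppose that $\mathbb EX^2<P$ and $I(U;Y)>I(U;S)$, and choose the parameters as in Section 4.2.1. The variables $-\ln p(U|S)$, $-\ln p(U|Y)$ and $-\ln p(U|Z)$ are nonnegative, with means at most $\ln|\mathcal U|$. The law of large numbers, applied to them and to $X^2$, gives $\eta\to0$. By (5), every rate below $I(U;Y)-I(U;Z)$ is achievable in the sense of (1).

The same conclusion holds for a real $U$ whose three mutual informations are finite. Let $U_j$ be finite quantizations of $U$ whose partitions refine one another and generate the Borel sets. Each $U_j$ is an auxiliary variable. By the standard approximation property of mutual information [18], $I(U_j;T)\to I(U;T)$ for $T=S,Y,Z$. The strict constraint therefore holds for large $j$, and the rates converge.

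Now let $X$ be centered and jointly Gaussian with $S$, with variance $P$ and correlation coefficient $\rho$. Then $U=X+S$ has variance $V$, and

$$
I(U;S)=\tfrac12\ln\frac{V}{P(1-\rho^2)},\qquad
I(U;Y)=\tfrac12\ln(1+V),\qquad
I(U;Z)=\tfrac12\ln\Bigl(1+\frac V{1+\Delta}\Bigr).
$$

So (3) is (6), and $I(U;Y)-I(U;Z)$ is (7).

It remains to make both constraints strict. If $\rho=0$, then (6) is strict because $P\ge1$. If $\rho>0$, any small decrease in $\rho$ makes (6) strict. It stays strict after a sufficiently small decrease in the variance of $X$, which gives $\mathbb EX^2<P$. The preceding paragraphs then yield achievable rates arbitrarily close to (7). Letting these rates approach (7) slowly with $n$ completes the proof. ∎
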